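# How Small Can the Rank Be? Bounds in the Cut Size for Aggressive Graph-based Selective Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The aggressive selective sampler AGS of Yang, Zhao, Zheng and Li describes each node of a graph by $d$ Laplacian eigenvectors. We ask how small $d$ can be under any choice of features. We first prove a lower bound. On the $n$-node path, for any features of rank $d\ge k$ that include a weakly penalized constant, some labeling of cut size at most $k$ forces AGS to make $\Omega((n/k)^{k/(5d)}/d)$ expected mistakes. Our main result is a construction whose rank is nearly linear in $k$. For every connected graph and $\varepsilon\in(0,1]$, one set of features of rank $O(k\,2^{O(\sqrt{\log k})}(\log\log n/\varepsilon)^3)$ separates all labelings of cut size at most $k$, with margins between $1$ and $3n^\varepsilon$. With these features and a large query parameter, AGS makes $O(n^{2\varepsilon}d\log n)$ expected mistakes. For labelings with at most $k$ positive nodes, the cube becomes a first power. For $k\le\sqrt n$ and $\varepsilon\ge1/\log n$, this matches the packing bound up to a factor $O(2^{O(\sqrt{\log k})}\log\log n)$. In contrast, the bottom Laplacian eigenvectors can need rank $\Omega(\sqrt n)$ to avoid linearly many mistakes at cut size one.**

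***Keywords*—Online Learning, Graph Node Classification, Low Rank Approximation, Margin**

## I. Introduction

Second-order online classifiers maintain a $d\times d$ matrix, so the number $d$ of features determines their time and memory. To run such a classifier on a large graph, Yang, Zhao, Zheng and Li [1] keep only the bottom $d$ eigenvectors of the Laplacian. They support this choice by the Eckart–Young–Mirsky theorem. That theorem concerns the approximation of a kernel matrix, however, and says nothing about the rank needed to make few mistakes.

Separability alone does not settle this question. On a path, $k+1$ eigenvectors separate every labeling of cut size $k$, but with very small margins. At the other extreme, dimension reduction gives margins that agree up to a constant factor, at rank $O(k\log^3n)$. We study the range in between.

We first show that the aggressive update rule turns small margins into actual mistakes, whichever features are used (Theorem 1). For fixed $\varepsilon<1/6$ and $k=n^{o(1)}$, AGS needs rank $\Omega(k/\varepsilon)$ to make $O(n^\varepsilon)$ mistakes.

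We then show that rank $k^{1+o(1)}(\log\log n/\varepsilon)^3$ is enough on every connected graph (Theorem 2 and Corollary 1). The features are fixed once and serve all labelings. This is the main difficulty: cuts can cluster at any of about $\log n$ scales, and the rank is too small to give each scale its own coordinates. The same construction nearly determines the trade-off between dimension and margin for separating every $k$-subset of $n$ points.

Section II reviews related work and Section III fixes the setting. Section IV contains the lower bound and the construction. Section V examines the Laplacian features, and Section VI concludes. Two auxiliary lemmas are proved in the Appendix.

## II. Related Work

**Vector-based Setting:** AGS descends from the second-order Perceptron [3] and its selective versions [4], [5]. The rank needed for a constant ratio of margins is essentially the approximate rank. For one threshold on $n$ points it lies between $\Omega(\log^2n)$ and $O(\log^3n)$ [6]. For $k$ thresholds, an inequality of Carl and Pajor [7] gives $O(k\log^3n)$; see Lemma 2. For fixed $\varepsilon$, our rank is smaller whenever $\log k=o((\log\log n)^2)$.

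The closest work is that of Bangachev, Bresler, Kogan and Polyanskiy [8] on separating all $k$-subsets of $n$ points. They find the best margin in unrestricted dimension, show that dimension $O(k\log n)$ attains its order, and also study smaller dimensions. The constructions known to us in smaller dimensions are algebraic. The moment curve has dimension $2k+1$ but margin $n^{-O(k)}$, and quadratic lifts reach an inverse polynomial margin in dimension of order $k^2$. For $k=\log n$, both $k\log n$ and $k^2$ equal $\log^2n$. Theorem 2 gives margin $n^{-\varepsilon}$, for any fixed $\varepsilon$, in dimension $(\log n)^{1+o(1)}$.

**Graph-based Setting:** Truncated Laplacian features for selective sampling appear in [2] and [1]. Without a restriction to low-rank linear models, $O(k\log n)$ mistakes are attainable on every graph [9], [10]. We use the reduction from graphs to paths of Herbster, Lever and Pontil [9]. The symmetry argument of Section V follows Guattery and Miller [11].

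Our construction borrows three general ideas. It reuses coordinates across scales, as in Assouad's embedding [12]. It splits a tree into paths by subtree size [13]. It corrects an approximate trajectory of a linear system to an exact one, as in shadowing arguments [14].

## III. Problem Setting

### A. Notations

Graphs are connected and unweighted, with $n\ge4$ nodes. The *cut size* of $\mathbf y\in\{\pm1\}^n$ is the number of edges whose ends have different labels. We write $\|\cdot\|$ for the maximum norm and its operator norm, $\log$ for the binary logarithm, and $C$ for absolute constants.

We use a standard fact [15]. A finite set of vectors contains a *spanner*: a basis of its span in which every vector of the set has coefficients in $[-1,1]$. Any basis of maximum volume will do.

### B. The AGS Algorithm

Each node $v$ has features $\mathbf x_v\in\mathbb R^d$, and we call $d$ the *rank*. The labeling and the order of the nodes are fixed in advance, and each node appears at most once. AGS has parameters $\gamma\ge0$ and $h>0$, and a state $(\mathbf A,\mathbf b)$ that starts at $(\mathbf A_0,\mathbf 0)$. On input $\mathbf x$ it computes

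$$\tilde{\mathbf A}=\mathbf A+(1+\gamma)\mathbf x\mathbf x^\top,\qquad p=\mathbf x^\top\tilde{\mathbf A}^{-1}\mathbf b,\qquad \Theta=|p|-\tfrac12\mathbf x^\top\tilde{\mathbf A}^{-1}\mathbf x,$$

and predicts $\operatorname{sign}(p)$. If $\Theta\le0$, it queries the label $y$ and updates. Otherwise it queries with probability $h/(h+\Theta)$ and updates if it sees a mistake. An update replaces the state by $(\tilde{\mathbf A},\mathbf b+y\mathbf x)$. Let $M$ be the number of mistakes.

**Definition 1.** *Features and a positive semidefinite $\mathbf A_0$ are* admissible *if every $\mathbf A_0+\mathbf x_v\mathbf x_v^\top$ is invertible, and some $\mathbf e$ satisfies $\mathbf e^\top\mathbf A_0\mathbf e\le1$ and $\mathbf e^\top\mathbf x_v=1$ for all $v$.*

The model of [1] is admissible, since its first eigenvector is constant and unpenalized.

Dividing $\mathbf A$ by $1+\gamma$ and multiplying $h$ by $1+\gamma$ reduces AGS to the case $\gamma=0$ and preserves admissibility. We assume $\gamma=0$ from now on. For invertible $\mathbf A$, put $\mathbf w=\mathbf A^{-1}\mathbf b$ and $r=\mathbf x^\top\mathbf A^{-1}\mathbf x$. The Sherman–Morrison formula gives $p=\mathbf w^\top\mathbf x/(1+r)$ and

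$$\Theta\le0\iff|\mathbf w^\top\mathbf x|\le\frac r2,\qquad y\,\mathbf w_{\rm new}^\top\mathbf x=\frac{y\,\mathbf w^\top\mathbf x+r}{1+r},\tag{1}$$

where $\mathbf w_{\rm new}$ is the weight vector after an update.

### C. Spread

**Definition 2.** *Features separate $\mathbf y$ with* spread $B$ *if some $\mathbf u$ satisfies $1\le y_v\mathbf u^\top\mathbf x_v\le B$ for all $v$.*

In the coordinates of a spanner, spread $B$ gives Euclidean margin at least $1/(dB)$. The usual packing bound takes the following form.

**Lemma 1.** *Features of rank $d$ separate at most $(B+1)^d$ labelings with spread $B$.*

*Proof:* The vectors $(\mathbf u^\top\mathbf x_v)_v$ lie in a normed space of dimension at most $d$. They have norm at most $B$ and mutual distances at least $2$. The open unit balls around them are therefore disjoint and lie in a ball of radius $B+1$. Compare volumes. ■

## IV. Algorithms and Analysis

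We first bound the mistakes of AGS from below. We then present the new features, analyze them, and derive their mistake bound.

### A. A Lower Bound for All Features

**Theorem 1.** *Let $1\le k\le\min(d,n)$. On the $n$-node path, run AGS with any admissible model of rank $d$ and any $\gamma,h$. There are a labeling of cut size at most $k$ and an order of the nodes for which*

$$\mathbb E[M]\ge\frac{(n/k)^{k/(5d)}}{48\,d}.$$

*Proof:* Let $P=\lfloor(n/k)^{k/(5d)}/4\rfloor$. If $P<d$, the bound is below $1/2$, and one of the two constant labelings attains it in the first round. So assume $P\ge d$. We describe at most $3P$ rounds, after which the other nodes follow in any order.

*Warm-up.* First present the nodes of a spanner of the features. The first round is an update, so $\mathbf A$ is invertible afterwards. Write $r_v=\mathbf x_v^\top\mathbf A^{-1}\mathbf x_v$, which never increases. After $U$ updates we have $\mathbf b^\top\mathbf A^{-1}\mathbf b\le U$ and $\mathbf e^\top\mathbf A\mathbf e\le U+1$. By Cauchy–Schwarz,

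$$|\mathbf w^\top\mathbf x_v|\le\sqrt{Ur_v},\qquad r_v\ge1/(U+1).$$

A spanner node that causes an update has $r_v\le1$ afterwards. One that does not has $r_v/2<\sqrt{dr_v}$ by (1), so $r_v<4d$. Hence every node has $r_v\le4d^3$ after the warm-up. From then until round $3P$,

$$|\mathbf w^\top\mathbf x_v|\le4P^2,\qquad r_v\ge1/(4P)\qquad\text{for all }v.\tag{2}$$

*The labeling.* From the remaining nodes, taken in path order, form $m=\lfloor n/(2P)\rfloor$ consecutive groups of $P$ nodes. Note that $m\ge n/(4P)\ge k$. The $s$-th *batch* consists of the $s$-th node of each group.

There are at least $2\binom mk\ge2(m/k)^k$ labelings of the groups with at most $k$ changes. Each extends to the path with cut size at most $k$. Put $B=100P^4$. Since

$$(m/k)^{k/d}\ge(n/k)^{k/d}/(4P)\ge(4P)^4\ge B+1,$$

Lemma 1 shows that on each batch at most half of these labelings are separated with spread $B$. So some labeling is not separated with spread $B$ on at least $P/2$ batches. Fix this labeling.

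*One batch.* On such a batch, the minimax theorem gives a probability vector $\pi$ with

$$\sum_v\pi_vy_v\mathbf u^\top\mathbf x_v\le\frac1B\max_v|\mathbf u^\top\mathbf x_v|\qquad\text{for all }\mathbf u.$$

By Carathéodory's theorem, we may assume that $\pi$ is supported on at most $d+1$ nodes. Let $v^*$ have the largest weight. Call $v$ *wrong* if $y_v\mathbf w^\top\mathbf x_v<0$. If no node of the support is wrong, then (2) gives

$$0\le y_{v^*}\mathbf w^\top\mathbf x_{v^*}\le\frac{4(d+1)P^2}B\le\frac2{25P}.\tag{3}$$

In that case, by (1) and (2), presenting $v^*$ forces an update and raises its margin to at least $1/(5P)$. Now (3) fails, so another node of the support is wrong.

Consider the following options: present one node of the support, or present $v^*$ followed by another node of the support. There are at most $2d+1$ options, and in every state one of them causes a mistake. Choose an option uniformly and independently for each of the batches above. Then $\mathbb E[M]\ge P/(6d)$, and some fixed choice does as well. ■

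**Remark.** *The first $d$ eigenvectors of the path span the polynomials of degree below $d$ in $\cos(\pi(v-\frac12)/n)$. For $d>k$, the labeling in Theorem 1 therefore has a comparator with zero hinge loss. So the $O(\log T)$ regret over $T$ rounds stated after Eq. (16) of [1] cannot hold uniformly over comparators.*

### B. Features of Nearly Linear Rank

**Theorem 2.** *Let $1\le k\le n$ and $0<\varepsilon\le1$.*

*(a) Every connected graph has features of rank*

$$d\le k\,2^{C\sqrt{\log 2k}}\left(\frac{\log\log n}{\varepsilon}\right)^3$$

*that separate every labeling of cut size at most $k$ with spread $3n^\varepsilon$.*

*(b) There are features of rank*

$$d\le k\,2^{C\sqrt{\log 2k}}\;\frac{\log\log n}{\varepsilon}$$

*that separate every labeling with at most $k$ positive nodes with spread $3n^\varepsilon$.*

*In both cases one feature is identically $1$.*

**Remark.** *In case (b), Lemma 1 gives $d\ge k\log(n/k)/\log(3n^\varepsilon+1)$. This is $\Omega(k/\varepsilon)$ for $k\le\sqrt n$ and $\varepsilon\ge1/\log n$.*

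For (a), order the nodes by a depth-first search of a spanning tree. The search crosses each tree edge twice, so the label sequence has at most $2k$ changes [9]. After renaming $2k$ as $k$, it suffices to treat sequences with at most $k$ changes.

We handle both cases together. Put $\alpha=3$ in case (a) and $\alpha=1$ in case (b). A real vector is *$s$-simple* if it has at most $s$ changes in case (a), or is constant outside at most $s$ entries in case (b). In both cases, a vector with at most $s$ nonzero entries is $2s$-simple.

**Lemma 2.** *For integers $\nu,s\ge1$ there are $\phi_1,\dots,\phi_\nu\in[-1,1]^q$, with $q\le Cs\log^\alpha(2\nu)$, having the following property. For every $s$-simple $\mathbf f\in\mathbb R^\nu$ and every set $J$ of at most $s$ indices, some $\mathbf z$ with $\|\mathbf z\|\le2\|\mathbf f\|$ satisfies*

$$|\phi_j^\top\mathbf z-f_j|\le\|\mathbf f\|/100\ \text{ for all }j,\qquad\phi_j^\top\mathbf z=f_j\ \text{ for }j\in J.$$

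The proof is in the Appendix.

**Parameters.** Take integers $H\ge1$ and $b\ge2$ with $b^H\ge n$, to be chosen later. Identify positions with strings in $[b]^H$ in lexicographic order. Pad the labeling with its last label in case (a), and with $-1$ in case (b). For a large absolute constant $C_1$, put

$$\rho=\lceil\sqrt{\log k}\rceil+8,\quad\eta=4^{-\rho},\quad\delta=3/\rho,\quad R=C_1\log^\alpha(2Hb),$$

$$k_i=(1+\eta)^{i-1},\quad T_i=R\eta^{-4}k_i^{1+\delta}\quad(i\ge1),\qquad T_0=0.$$

Let $I$ be the least $i$ with $k_i\ge k$, and put

$$d=\lfloor T_I\rfloor,\qquad\kappa=d^{-9},\qquad K=Hd^{33}.$$

Then

$$I\le\eta^{-2},\qquad2^{64}\le d\le Rk\,2^{O(\rho)},\qquad T_i-T_{i-1}\ge\frac{\eta T_i}2\ge\frac{Rk_i}{2\eta^3}.\tag{4}$$

For digits $\beta,\theta\in[b]$, define $\chi^-(\beta,\theta)=1[\beta<\theta]$ and $\chi^+(\beta,\theta)=1[\beta>\theta]$ in case (a). In case (b), define $\chi^-(\beta,\theta)=1[\beta\ne\theta]$ and $\chi^+=0$. Lemma 2 with $(\nu,s)=(b,1)$ gives $\phi(\beta)\in[-1,1]^{q_0}$ and $\mathbf c^\pm(\theta)\in[-2,2]^{q_0}$ with

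$$|\phi(\beta)^\top\mathbf c^\pm(\theta)-\chi^\pm(\beta,\theta)|\le1/100.$$

Lemma 2 with $(\nu,s)=(Hb,\lceil10k_i\rceil)$ gives vectors $\psi_i(\ell,\beta)\in[-1,1]^{q_i}$, indexed by $[H]\times[b]$ in lexicographic order.

**Coordinates.** One coordinate of $\mathbb R^d$, numbered $0$, has class $0$. Divide the others into classes $1,\dots,I$ so that $\lfloor T_i\rfloor$ coordinates have class at most $i$, for each $i\ge1$. Class $i$ consists of

- a *buffer* $\mathbf t\in\mathbb R^{q_0}$;
- *signal* vectors $\mathbf z^-,\mathbf z^+,\mathbf z^0\in\mathbb R^{q_i}$;
- its remaining coordinates, called *storage*.

Since $q_0+3q_i\le Rk_i$, (4) shows that class $i$ has at least $(1-\eta)(T_i-T_{i-1})$ storage coordinates.

Give each coordinate $c$ an exponent $\mu_c$. It is $0$ for coordinate $0$, it is $3i-1$ in the buffer of class $i$, and it is $3i$ in the rest of class $i$. Let $\boldsymbol\Delta=\operatorname{diag}(K^{-\mu_c})$.

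**Matrices.** For $(\ell,\beta)\in[H]\times[b]$, let $\mathbf G_{\ell\beta}$ be a random $d\times d$ matrix. An entry is standard Gaussian if its column is a storage coordinate and its row has a smaller class. All these entries are independent, and all other entries are zero.

The linear map $\mathbf N_{\ell\beta}$ is $\mathbf G_{\ell\beta}$ plus two contributions from each class $i$:

$$\tfrac12\sum_{\tau=\pm}\big(\psi_i(\ell,1)^\top\mathbf z^\tau\big)\,\mathbf c^\tau(\beta)\quad\text{to the buffer of class }i,$$

$$\psi_i(\ell,\beta)^\top\mathbf z^0-\phi(\beta)^\top\mathbf t\quad\text{to coordinate }0.$$

> **Algorithm 1** Features of a position $v=\beta_1\cdots\beta_H$
>
> Initialize $\mathbf x$ to the unit vector of coordinate $0$
> **for** $\ell=H,\dots,1$ **do** $\mathbf x\leftarrow(\mathbf I+\kappa\mathbf N_{\ell\beta_\ell})^\top\boldsymbol\Delta\,\mathbf x$
> **Output:** $\mathbf x_v=\mathbf x$

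Equivalently, a weight vector $\mathbf u$ assigns a state to every string. The empty string has state $\mathbf u$. A string $\omega$ of length $\ell-1$, which we say has *level* $\ell$, passes to its children the states

$$\mathbf u(\omega\beta)=\boldsymbol\Delta(\mathbf I+\kappa\mathbf N_{\ell\beta})\,\mathbf u(\omega).\tag{5}$$

Then $\mathbf u^\top\mathbf x_v$ is coordinate $0$ of $\mathbf u(v)$. Column $0$ of each $\mathbf N_{\ell\beta}$ vanishes, so feature $0$ is identically $1$.

The signal and the buffer will produce the correct signs next to a path of strings. The storage will supply the exact states needed by the subtrees that branch off this path. For the second task we need one property of the random matrices.

**Definition 3.** *A* pattern *of class $i$ consists of an index $0\le j<i$ and at most $k_i$ quadruples $(\ell,\beta,\theta,i')$. The pairs $(\ell,\beta)$ are distinct, $\theta$ depends only on $\ell$, and $\beta\ne\theta$. Each quadruple is marked either* upper, *with $1\le i'<i$, or* last, *with $1\le i'\le j$. We require*

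$$\sum_{\rm upper}T_{i'}\le(1-2\eta)(T_i-T_{i-1}),\qquad\sum_{\rm all}T_{i'}\le(1-2\eta)(T_i-T_j).\tag{6}$$

*The columns of its matrix $\mathbf E$ are the storage coordinates of classes $j+1,\dots,i$. Each quadruple contributes the rows of $\mathbf G_{\ell\beta}-\mathbf G_{\ell\theta}$ of class at most $i'$. In upper rows, the entries in columns outside class $i$ are set to zero.*

**Lemma 3.** *With probability at least $1/2$, all entries of all $\mathbf G_{\ell\beta}$ lie in $[-d,d]$, and for every pattern and every $\mathbf g$, the system $\mathbf E\zeta=\mathbf g$ has a solution with $\|\zeta\|\le12d^4\|\mathbf g\|$.*

The proof is in the Appendix. Fix such matrices, and note that $\|\mathbf N_{\ell\beta}\|\le d^2$. The features are now fixed, independently of the labeling.

### C. Analysis of the Features

Fix a labeling. We may assume that it is not constant, since feature $0$ separates the constant labelings.

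The *block* of a string is the set of positions that extend it. A string is *mixed* if its block contains both labels, and *pure* otherwise. The *size* of a mixed string is the number of label changes inside its block in case (a), and the number of positive positions in case (b). Its *class* is the least $i$ for which the size is at most $k_i$. A string of class $i$ thus has size in $(k_i/(1+\eta),k_i]$.

Among the mixed children of a string, choose one of largest size as the *main child*, and call the others *side children*. A side child has at most half the size of its parent, and hence a smaller class. The mixed strings therefore split into *chains*, which are maximal downward paths of constant class.

In a chain, let $\theta_\ell$ be the digit of the main child at level $\ell$, and let $j$ be the class of the main child of the last string. If the last string has no mixed child, choose its digit arbitrarily and put $j=0$.

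**Lemma 4.** *In a chain of class $i$, record each side child as $(\ell,\beta,\theta_\ell,i')$, where $\ell$ is the level of its parent, $\beta$ is its digit and $i'$ is its class. Mark it last if its parent ends the chain, and upper otherwise. Together with $j$, this is a pattern.*

*Proof:* Only (6) needs checking. Give a side child the weight $k_{i'}/k_i\le3/4$. Then $T_{i'}/T_i$ is its weight raised to the power $1+\delta$.

The last string has size above $k_i/(1+\eta)$, so the upper weights sum to at most $\eta$. They contribute at most $\eta^{1+\delta}T_i=\eta T_i/64$. By (4), the first inequality holds. If $j=0$, it implies the second.

Let $j\ge1$, and put $x=k_j/k_i$ and $z=1+\eta-x$. The last main child has size above $k_j/(1+\eta)$, so all the weights sum to at most $z$. Hence

$$\sum_{\rm all}T_{i'}\le z\min(z,3/4)^\delta\,T_i,\qquad T_i-T_j\ge(1-x)T_i.$$

Since $1-x\ge\eta/2$, we have $z\le3(1-x)$. If $z\le\sqrt\eta$, then $z^\delta\le1/8$, and the second inequality follows. If $z>\sqrt\eta$, then $1-x\ge(1-\sqrt\eta)z$, and it follows from

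$$(3/4)^\delta\le1-\delta/4\le1-3\sqrt\eta\le(1-2\eta)(1-\sqrt\eta).\qquad■$$

We next rescale the states of the mixed strings. For a nonempty mixed string $\omega'$ of class $i$, put $e(\omega')=3i$ if its parent $\omega$ also has class $i$, and $e(\omega')=3i+1$ otherwise. Define amplitudes by $a(\emptyset)=1$ and $a(\omega')=K^{-e(\omega')}a(\omega)$, and write $\mathbf u(\omega)=a(\omega)\xi(\omega)$.

For a mixed child $\omega'=\omega\beta$, put $e=e(\omega')$ and $\xi'=(\mathbf I+\kappa\mathbf N_{\ell\beta})\xi(\omega)$. Coordinate $c$ of (5) becomes

$$\begin{aligned}\xi'_c&=K^{\mu_c-e}\,\xi_c(\omega')&&\text{if }\mu_c<e&&\text{(low)},\\ \xi_c(\omega')-\xi'_c&=0&&\text{if }\mu_c=e&&\text{(equal)},\\ \xi_c(\omega')&=K^{e-\mu_c}\,\xi'_c&&\text{if }\mu_c>e&&\text{(high)}.\end{aligned}\tag{7}$$

If $\omega'$ has class $i$, the high equations concern the classes above $i$. If $\omega'$ starts a chain, all its other equations are low. If it continues a chain, the signal and storage of class $i$ have equal equations, and the remaining ones are low.

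Collect (7) over all mixed children as $\mathcal L\xi=\mathcal P\xi$, where $\mathcal L$ gives the left sides and $\mathcal P$ the right sides. Then $\|\mathcal P\|\le2/K$. Each row of $\mathcal L$ involves the states of only one chain. We first solve $\mathcal L\xi=0$ with the correct signs.

**Lemma 5.** *There is $\xi^*$ with $\mathcal L\xi^*=0$ and $\|\xi^*\|\le2$ such that, whenever a mixed $\omega$ has a pure child $\omega\beta$ with label $y$,*

$$\Big|\big[(\mathbf I+\kappa\mathbf N_{\ell\beta})\xi^*(\omega)\big]_0-y\kappa^2/2\Big|\le0.07\kappa^2.$$

*Proof:* Consider a chain of class $i$ whose first string has size $s\le k_i$. At each of its levels $\ell$, let $Y(\ell,\beta)$ be the label of child $\beta$ if that child is pure, and $0$ if it is mixed.

Call a level *special* if it is the last one, or if the main child is smaller than its parent. There are at most $s$ special levels, and all side children occur at them. Let $J$ be the set of pairs $(\ell,\beta)$ of mixed children at special levels. Then $|J|\le2s$.

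In case (a), let $\sigma^-_\ell$ and $\sigma^+_\ell$ be the first and last labels in the block of the chain's string at level $\ell$. In case (b), put $\sigma^\pm_\ell=-1$. Define

$$Z(\ell,\beta)=Y(\ell,\beta)-\sum_{\tau=\pm}\sigma^\tau_\ell\,\chi^\tau(\beta,\theta_\ell).$$

Extend $\sigma^\pm$ constantly and $Z$ by zero to the levels outside the chain. As functions on $[H]\times[b]$, the $\sigma^\pm$ are $s$-simple. Also $\|Z\|\le2$, and $Z$ vanishes outside the special levels.

We claim that $Z$ is $10s$-simple. In case (b) it has at most $s+1$ nonzero entries. In case (a), at most $s$ of its changes come from label changes between pure children, and at most $4s$ are next to pairs in $J$. At most $2s$ more come from $\chi^\pm$, and at most $2s$ lie at the ends of special levels.

Apply Lemma 2 with the vectors $\psi_i$ to $\sigma^\pm$ and $Z$, obtaining $\mathbf z^\pm$ and $\mathbf z'$. At the levels of the chain,

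$$V_1(\ell,\beta)=\sum_{\tau=\pm}\big(\psi_i(\ell,1)^\top\mathbf z^\tau\big)\big(\phi(\beta)^\top\mathbf c^\tau(\theta_\ell)\big)+\psi_i(\ell,\beta)^\top\mathbf z'$$

differs from $Y$ by at most $2(1.01^2-1)+0.02<0.061$. Apply Lemma 2 once more, with equality on $J$, to the vector that is $-V_1$ on $J$ and zero elsewhere. This gives $\mathbf z''$ such that $V=V_1+\psi_i^\top\mathbf z''$ vanishes on $J$ and satisfies $|V-Y|\le0.07$.

Define $\xi^*$ at the chain's string of level $\ell$ as follows.

- The signal of class $i$ is $\mathbf z^-$, $\mathbf z^+$ and $\mathbf z^0=\frac\kappa2(\mathbf z'+\mathbf z'')$.
- The buffer of class $i$ is $-\frac\kappa2\sum_\tau(\psi_i(\ell,1)^\top\mathbf z^\tau)\,\mathbf c^\tau(\theta_\ell)$.
- Coordinate $0$ is zero at special levels, and $-\frac{\kappa^2}2V(\ell,\theta_\ell)$ at the others.
- All remaining coordinates are zero.

For child $\beta$, coordinate $0$ of $\xi'$ equals $\xi^*_0+\frac{\kappa^2}2V(\ell,\beta)$. This is zero for every mixed child, and it obeys the stated estimate for every pure child. Classes $1,\dots,i-1$ of $\xi'$ vanish because the storage is zero. The buffer of class $i$ in $\xi'$ vanishes for $\beta=\theta_\ell$. So all low rows of $\mathcal L\xi^*$ vanish.

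The equal rows vanish because the signal and storage are constant along the chain. The high rows vanish because the classes above $i$ are zero. ■

**Lemma 6.** *For every $\mathbf g$ there is $\xi$ with $\mathcal L\xi=\mathbf g$ and $\|\xi\|\le Hd^{14}\|\mathbf g\|$.*

*Proof:* Let $\|\mathbf g\|\le1$, and consider one chain, of class $i$. At its last string, let $\zeta$ denote the storage coordinates of classes $j+1,\dots,i$, and set the other coordinates of those classes to zero. Given $\zeta$, determine the rest of the chain in three steps.

1. The high equations fix the classes above $i$. At the empty string, set those classes to zero.
2. The equal equations fix the signal and storage of class $i$ along the chain. The corresponding rows of $\mathbf N_{\ell\beta}$ involve only higher classes, so these coordinates change by at most $2$ per level.
3. At each string, the low equations of the main child fix the remaining coordinates. Their matrix is a principal submatrix of $\mathbf I+\kappa\mathbf N_{\ell\theta_\ell}$, whose inverse has norm at most $2$. If there is no main child, only coordinate $0$ remains, and we set it to zero.

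The result is affine in $\zeta$, and its constant part has norm at most $4H$. Up to an error of norm $2\kappa d^2\|\zeta\|$, its linear part equals $\zeta$ at the last string, and equals the class-$i$ part of $\zeta$ at the other strings.

Only the low equations of the side children remain. For each of them, the main child has a low equation in the same coordinate $c$. Subtracting it gives the equivalent equation

$$\big[(\mathbf N_{\ell\beta}-\mathbf N_{\ell\theta_\ell})\,\xi(\omega)\big]_c=(g-g')/\kappa,$$

where $g$ and $g'$ are entries of $\mathbf g$. On storage coordinates, $\mathbf N_{\ell\beta}$ acts as $\mathbf G_{\ell\beta}$. These equations therefore take the form

$$(\mathbf E+\mathbf F)\zeta=\tilde{\mathbf g},\qquad\|\mathbf F\|\le4\kappa d^4,\qquad\|\tilde{\mathbf g}\|\le2d^9+8Hd^2\le3Hd^9,$$

where $\mathbf E$ is the matrix of the pattern in Lemma 4. Since $12d^4\|\mathbf F\|\le1/2$, repeated application of Lemma 3 to the residual gives a solution with $\|\zeta\|\le72Hd^{13}$. Thus $\|\xi\|\le Hd^{14}$. ■

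*Proof of Theorem 2:* Put $\xi^{(0)}=\xi^*$, and use Lemma 6 to solve $\mathcal L\xi^{(t+1)}=\mathcal P\xi^{(t)}$ for $t\ge0$. Each step multiplies the norm by at most $2Hd^{14}/K=2d^{-19}$. Hence $\xi=\sum_t\xi^{(t)}$ satisfies

$$\mathcal L\xi=\mathcal P\xi,\qquad\|\xi-\xi^*\|\le8\kappa^2/d.$$

Take $\mathbf u=\xi(\emptyset)$. By (7), every mixed string $\omega$ has state exactly $a(\omega)\xi(\omega)$.

Let $v$ be a position, let $\omega$ be its longest mixed prefix, and let $\omega\beta$ be its next prefix. By Lemma 5, coordinate $0$ of $\mathbf u(\omega\beta)$ is within $(0.07+16/d)\kappa^2a(\omega)$ of $y_v\kappa^2a(\omega)/2$.

The other coordinates of $\mathbf u(\omega\beta)$ have norm at most $6a(\omega)/K$. Each later step multiplies their norm by at most $2/K$, and changes coordinate $0$ by at most their norm. So the later steps change coordinate $0$ by at most $12a(\omega)/K$ in total. Therefore

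$$\tfrac14\kappa^2a(\omega)\le y_v\mathbf u^\top\mathbf x_v\le\tfrac34\kappa^2a(\omega).$$

All amplitudes lie between $K^{-(3I+1)(H-1)}$ and $1$. After rescaling $\mathbf u$, the spread is at most $3K^{(3I+1)(H-1)}$.

It remains to choose $H$ and $b$. For $H\le1+\log n$ and $b=\lceil n^{1/H}\rceil$, (4) gives $\log K=O(\rho^2+\log\log n)$. Hence

$$(3I+1)\log K\le Q:=2^{C\rho}\log\log n.$$

Take $H=1+\lfloor\varepsilon\log n/Q\rfloor$. The spread is then at most $3n^\varepsilon$, and $\log(2Hb)=O(Q/\varepsilon)$. By (4), $d\le k\,2^{O(\rho)}(\log\log n/\varepsilon)^\alpha$. ■

### D. The Resulting Mistake Bound

Restrict the features to their span, and put $\mathbf A_0=\frac1n\sum_v\mathbf x_v\mathbf x_v^\top$. This model is admissible.

**Corollary 1.** *Run AGS with the features of Theorem 2(a), this $\mathbf A_0$, $\gamma=0$ and $h\ge\sqrt{2d\ln(n+1)}$. For every labeling of cut size at most $k$ and every order,*

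$$\mathbb E[M]\le72\,n^{2\varepsilon}d\ln(n+1).$$

*Proof:* We follow the potential argument of [3]. Put $s=\mathbf x^\top\tilde{\mathbf A}^{-1}\mathbf x$. Every update has $yp\le s/2$, so it increases $\mathbf b^\top\mathbf A^{-1}\mathbf b$ by at most

$$2yp+s\le2s\le2\ln(\det\tilde{\mathbf A}/\det\mathbf A).$$

Since $\mathbf A\preceq(n+1)\mathbf A_0$, the potential never exceeds $W=2d\ln(n+1)$.

Let $\mathbf u$ separate the labeling with spread $B=3n^\varepsilon$. After $U\ge1$ updates,

$$U^2\le(\mathbf u^\top\mathbf b)^2\le W\,\mathbf u^\top\mathbf A\mathbf u\le WB^2(U+1),$$

so $U\le2B^2W$. Also $\Theta\le|p|\le\sqrt W\le h$, so each mistake causes an update with probability at least $1/2$. Hence $\mathbb E[M]\le4B^2W$. ■

**Discussion.** Fix $\varepsilon<1/6$ and let $k=n^{o(1)}$. Consider the least rank at which AGS, with an admissible model, can guarantee $O(n^\varepsilon)$ expected mistakes on every graph. Theorem 1, applied with cut size $\min(k,d)$, shows that this rank exceeds $k/(6\varepsilon)$ for large $n$. Corollary 1, applied with $\varepsilon/3$, shows that it is at most $k\,2^{C\sqrt{\log2k}}(\log\log n/\varepsilon)^3$.

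These statements concern rank and mistakes only. With the value of $h$ in Corollary 1, AGS queries at least half of the labels in expectation.

## V. A Case Study on Laplacian Features

We now compare Corollary 1 with the features used in [1].

**Theorem 3.** *For $n=3m+3$ there is a tree with a labeling of cut size one and the following property. If the features are the bottom $d\le\sqrt m/6$ Laplacian eigenvectors, then for all parameters of AGS some order gives $\mathbb E[M]\ge m/2$.*

*Proof:* Join a hub to one end of an $m$-node path and to the centers of two stars with $m$ leaves each. Label one star positive and all other nodes negative.

The exchange of the two stars commutes with the Laplacian. A function $f$ that is odd under this exchange vanishes outside the stars. On a star with center $c$ and leaves $v$,

$$f_c^2+\sum_vf_v^2\le(2m+1)\Big(f_c^2+\sum_v(f_v-f_c)^2\Big).$$

So every odd eigenvector has eigenvalue at least $1/(2m+1)$.

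On functions supported on the path, the Laplacian form has eigenvalues $4\sin^2\frac{(2j-1)\pi}{4m+2}\le(\pi j/m)^2$, for $j=1,\dots,m$. By the min–max principle, $\lambda_d\le\pi^2/(36m)<1/(2m+1)$. The bottom $d$ eigenvectors are therefore even, and corresponding leaves of the two stars have the same features.

Present these $m$ pairs one after another, each in an independent random order. The prediction on the first leaf of each pair is wrong with probability $1/2$. Some fixed order does as well. ■

On the same tree, for any fixed $\varepsilon>0$, Corollary 1 gives $O(n^\varepsilon)$ expected mistakes at rank $O((\log\log n)^3)$.

## VI. Conclusion

For fixed $\varepsilon<1/6$ and cut size $k=n^{o(1)}$, the rank that AGS needs for $O(n^\varepsilon)$ mistakes is linear in $k$, up to the factors $2^{O(\sqrt{\log k})}$ and $(\log\log n)^3$. Truncating the Laplacian spectrum can be far worse. For $k$-subsets, our dimension bound also has the optimal dependence on $\varepsilon$. We do not know whether the two extra factors can be removed. For general cuts, our bounds leave the dependence on $\varepsilon$ between $\varepsilon^{-1}$ and $\varepsilon^{-3}$.

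## Appendix

### A. Proof of Lemma 2

We use the inequality of Carl and Pajor [7] in its dual form. Let $\mathbf g_1,\dots,\mathbf g_\nu$ be Euclidean vectors of length at most $L$, and let $q\ge1$. Then some subspace $E\subseteq\mathbb R^\nu$ of dimension at most $q$ contains, for every $\mathbf u$, a vector within maximum-norm distance $CL\|\mathbf u\|_2\sqrt{\log(2\nu)/q}$ of $(\mathbf g_j^\top\mathbf u)_j$.

In case (a), let $\mathbf g_j$ indicate the dyadic intervals that contain $j$, so that $L^2=O(\log2\nu)$. A $2s$-simple $\mathbf f$ is a combination of $O(s\log2\nu)$ indicators of disjoint dyadic intervals, with coefficients bounded by $\|\mathbf f\|$.

In case (b),ize $\mathbf g_j$ to be the standard basis and add the constant vector to $E$. A $2s$-simple $\mathbf f$ is a constant plus a vector of Euclidean length $O(\sqrt s\|\mathbf f\|)$.

In both cases we obtain a subspace $E$ of dimension $O(s\log^\alpha2\nu)$ that approximates every $2s$-simple $\mathbf f$ within $\|\mathbf f\|/200$.

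Given an $s$-simple $\mathbf f$, approximate it in $E$. Then approximate the residual restricted to $J$, which is $2s$-simple, and repeat. The sum of these approximations lies in $E$ and equals $\mathbf f$ on $J$. Elsewhere its error is at most $\|\mathbf f\|\sum_{t\ge1}200^{-t}\le\|\mathbf f\|/100$.

Finally, choose a spanner of the $\nu$ coordinate functionals on $E$. Let $\phi_j$ be the coefficient vector of the $j$-th functional, and let $\mathbf z$ list the values of the spanner on the approximation. ■

### B. Proof of Lemma 3

There are at most $Hbd^2$ random entries, and $d\ge R$. So for large $C_1$, all of them lie in $[-d,d]$ with probability at least $3/4$.

Fix a pattern of class $i$, and condition on its matrices $\mathbf G_{\ell\theta}$. The rows of $\mathbf E$ are then independent shifted standard Gaussian vectors. Upper rows are supported on the storage of class $i$, and last rows on all columns. We ask for two events:

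- each upper row has Euclidean distance at least $1/2$ from the span of the other upper rows;
- each last row has Euclidean distance at least $1/2$ from the span of all other rows.

By (4), (6) and the number of storage coordinates, each of these spans has codimension at least

$$D=\eta(T_i-T_{i-1})\ge Rk_i/(2\eta^2)$$

in the space that supports the row. A shifted standard Gaussian variable lies in $[-\frac12,\frac12]$ with probability less than $1/2$. So each row fails with probability at most $2^{-D}$.

There are at most $I(3Hb^2I)^{k_i}$ patterns of class $i$, each with at most $d$ rows. For large $C_1$,

$$\log(12dHb^2I^3)=O(\rho^2+\log R+\log2Hb)\le R/(2\eta^2).$$

A union bound over classes, patterns and rows gives total failure probability at most $1/4$.

Suppose that nothing fails. For each row, take its component orthogonal to the relevant span, scaled to have inner product $1$ with the row. These dual vectors have Euclidean length at most $2$.

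Let $\|\mathbf g\|\le1$. The upper dual vectors solve the upper equations with a vector of norm at most $2d$. This leaves residuals of size at most $1+4d^3$ in the last equations. The last dual vectors remove these residuals without affecting the upper equations. The solution has norm at most $2d+2d(1+4d^3)\le12d^4$. ■

## References

[1] P. Yang, P. Zhao, V. W. Zheng, and X.-L. Li, "An aggressive graph-based selective sampling algorithm for classification," in *ICDM*, 2015.

[2] Q. Gu, C. Aggarwal, J. Liu, and J. Han, "Selective sampling on graphs for classification," in *ACM SIGKDD*, 2013.

[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM Journal on Computing*, vol. 34, 2005.

[4] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni, "Worst-case analysis of selective sampling for linear classification," *JMLR*, vol. 7, 2006.

[5] K. Crammer, "Doubly aggressive selective sampling algorithms for classification," in *AISTATS*, 2014.

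[6] N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," in *STOC*, 2013.

[7] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Inventiones Mathematicae*, vol. 94, 1988.

[8] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy, "Is dimensionality a barrier for retrieval models?" arXiv:2605.23556, 2026.

[9] M. Herbster, G. Lever, and M. Pontil, "Online prediction on large diameter graphs," in *NIPS*, 2008.

[10] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella, "Random spanning trees and the prediction of weighted graphs," *JMLR*, vol. 14, 2013.

[11] S. Guattery and G. L. Miller, "On the quality of spectral separators," *SIAM Journal on Matrix Analysis and Applications*, vol. 19, 1998.

[12] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bulletin de la Société Mathématique de France*, vol. 111, 1983.

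[13] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *Journal of Computer and System Sciences*, vol. 26, 1983.

[14] K. Palmer, *Shadowing in Dynamical Systems: Theory and Applications*. Kluwer, 2000.

[15] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, 2008.
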